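# MINIMAX POINT ESTIMATES FROM ROLLE'S THEOREM

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Hodges and Lehmann showed that, with squared error as loss, the minimax estimate of a binomial probability from $X$ successes in $n$ trials is $(X+\frac12\sqrt n)/(n+\sqrt n)$. This theorem is proved here by one application of Rolle's theorem. The proof includes uniqueness, allows randomized competitors, and uses no Bayes estimate, beta integral or information inequality. For the same loss, it also yields their solutions for the difference of two binomial probabilities with equal sample sizes, for the hypergeometric distribution, and for some nonparametric and prediction problems.

**2. Introduction.** The stated main purpose of Hodges and Lehmann [1] is to find explicit minimax estimates. The central result is the binomial one, for which they give priority to H. Rubin. It is this result and its companions that we reprove. The general theorems of [1] on convex loss are neither used nor reproved.

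The loss is always the squared error. An estimate may be randomized: it assigns to each possible observation a distribution on the real line, and its risk may be infinite. It is *minimax* if no estimate has a smaller supremum of risk. Estimates which agree with probability one under every distribution of the family are identified. A unique minimax estimate is admissible, since an estimate dominating it would also be minimax.

The proof in [1], which remains the textbook proof [2, Section 5.1], shows that the estimate has constant risk and is the Bayes estimate for a beta distribution. A second method, due to the same authors [3], passes from the Cramér–Rao inequality to a differential inequality for the bias. Sheen and Mei [4] give an elementary treatment by direct optimization, which allows a restricted range of $p$ but is confined to $n=1$.

We shall instead find, for each competing estimate, a single value of $p$ at which it loses, and by exactly its mean square distance from the proposed estimate. Throughout, $q=1-p$.

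THEOREM 2.1. *Let $X$ be binomial $(n,p)$, $n\ge1$. Let $a>0$ and $t=(X+a)/(n+2a)$. Let $T$ be any real random variable whose conditional distribution given $X$ does not depend on $p$. Then for some $p$ with $0<p<1$,*

$$E_p(T-p)^2=E_p(t-p)^2+E_p(T-t)^2. \tag{2.1}$$

PROOF. If $E(T^2\mid X=k)=\infty$ for some $k$, both sides are infinite for all $0<p<1$. Otherwise, on expanding the square, we need only find a $p$ at which $E_p[(T-t)(t-p)]=0$. Put

$$F(p)=\sum_{k=0}^n h_k\,p^{k+a}q^{n-k+a},\qquad h_k=\binom nk E(T-t\mid X=k).$$

Then $F$ is continuous on $[0,1]$ and $F(0)=F(1)=0$. For $0<p<1$,

$$\begin{aligned}F'(p)&=\sum_{k=0}^n h_k\,p^{k+a-1}q^{n-k+a-1}\,[k+a-(n+2a)p]\\&=(n+2a)(pq)^{a-1}\,E_p[(T-t)(t-p)].\end{aligned} \tag{2.2}$$

By Rolle's theorem this vanishes for some $0<p<1$. ∎

Since every value of $X$ has positive probability when $0<p<1$, the last term of (2.1) is positive unless $T=t$.

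**3. Binomial and hypergeometric distributions.** We take the three discrete problems in the order in which they appear in [1].

PROBLEM 1. (Binomial.) *Let $X$ be binomial $(n,p)$, with $n\ge1$ and $0\le p\le1$. The unique minimax estimate of $p$ is*

$$t=\frac{X+\frac12\sqrt n}{n+\sqrt n},\qquad\text{with constant risk}\quad r_n=\frac1{4(1+\sqrt n)^2}. \tag{3.1}$$

PROOF. Take $a=\frac12\sqrt n$. Since $(n+2a)(t-p)=(X-np)+a(q-p)$,

$$E_p(t-p)^2=\frac{npq+\frac n4(q-p)^2}{(n+\sqrt n)^2}=\frac{n/4}{(n+\sqrt n)^2}=r_n .$$

By (2.1), every other estimate has risk greater than $r_n$ at some $p$. ∎

This completes the proof of the main theorem. The Bayes proof needs the same risk calculation, together with three further facts:

(i) a Bayes estimate of constant risk is minimax;

(ii) the Bayes estimate is the posterior mean;

(iii) a certain ratio of beta integrals equals $t$.

In [1], randomized estimates are moreover excluded beforehand by a convexity theorem. All of this is here replaced by the derivative (2.2).

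The derivative itself is not new. The factor $(pq)^{a-1}$ is, up to a constant, the beta density used in [1], and integrating (2.2) over $(0,1)$ shows that $t$ is the corresponding posterior mean. Such integrations occur in Karlin's admissibility argument [5] and in the work of Jewell [6] and of Diaconis and Ylvisaker [7] on conjugate distributions. These, with [3], are the closest earlier arguments known to us. Our observation, which we have not seen elsewhere, is that one zero of the derivative settles the problem, so that nothing need be integrated and no average risks compared.

The remaining problems reduce to Theorem 2.1. The theorem applies to any estimate computed from $n$ independent trials with common probability $p$, because, given the number of successes, all their arrangements are equally likely. The device of restricting to a binomial subfamily is taken from [1].

PROBLEM 2. (Difference of binomials.) *Let $X,Y$ be independent and binomial $(n,p_1)$, $(n,p_2)$, with $0\le p_1,p_2\le1$. The unique minimax estimate of $p_1-p_2$ is $d=(X-Y)/(n+a)$, where $a=\sqrt{n/2}$.*

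PROOF. The risk of $d$ is

$$\frac{n(p_1q_1+p_2q_2)+a^2(p_1-p_2)^2}{(n+a)^2}=\frac{1-(p_1+p_2-1)^2}{(1+\sqrt{2n})^2},$$

which takes its maximum all along the line $p_1=p$, $p_2=q$. On this line $Z=X+n-Y$ is binomial $(2n,p)$, and the distribution of $(X,Y)$ given $Z$ is free of $p$. Also $p_1-p_2=2p-1$ and $d=2t-1$, where $t=(Z+a)/(2n+2a)$.

Given an estimate $U$, apply Theorem 2.1 to $Z$ and $T=(U+1)/2$. At some point of the line with $0<p<1$, the risk of $U$ is that of $d$ plus $E_p(U-d)^2$. Every pair $(X,Y)$ has positive probability there, so this term is positive unless $U=d$. ∎

For later use we note that if $Z$ has mean $\theta$ and finite variance, then

$$E\left[\alpha Z+\tfrac12(1-\alpha)-\theta\right]^2=\alpha^2\operatorname{Var}Z+(1-\alpha)^2\left(\theta-\tfrac12\right)^2. \tag{3.2}$$

We also restate Theorem 2.1 with a random variable in place of $p$.

COROLLARY 3.1. *Let $X,T$ be as in Theorem 2.1, and let $t=\alpha X/n+\frac12(1-\alpha)$ with $0\le\alpha<1$. Let $Y$ be binomial $(m,p)$, $m\ge1$, and independent of $(X,T)$. Then for some $0<p<1$,*

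$$E_p(T-Y/m)^2=E_p(t-Y/m)^2+E_p(T-t)^2. \tag{3.3}$$

PROOF. If $\alpha>0$, Theorem 2.1 applies with $a=n(1-\alpha)/(2\alpha)$. If $\alpha=0$, then $t=\frac12$ and (2.1) holds at $p=\frac12$. In either case, add $pq/m$ to both sides of (2.1). ∎

PROBLEM 3. (Hypergeometric.) *A lot of $N$ items contains an unknown number $D$ of defectives. A simple random sample of $n$ items, drawn without replacement, contains $X$ defectives, where $1\le n<N$. The unique minimax estimate of $D$ is*

$$d=N\left[\gamma\frac Xn+\frac{1-\gamma}2\right],\qquad \gamma=\frac1{1+\sqrt v},\quad v=\frac{N-n}{n(N-1)}. \tag{3.4}$$

(When $n=N$, the estimate $X$ is exact.)

PROOF. The proportion $X/n$ has mean $\theta=D/N$ and variance $v\theta(1-\theta)$. Since $\gamma^2v=(1-\gamma)^2$, formula (3.2) shows that $d$ has the constant risk $c=N^2(1-\gamma)^2/4$.

Put $m=N-n$ and $\alpha=(N\gamma-n)/m$. Then $d=X+mt$, with $t$ as in Corollary 3.1. We have $\alpha<1$ because $\gamma<1$. The condition $\alpha\ge0$ is equivalent to $m\ge n\sqrt v$, that is, to $m(N-1)\ge n$, and this holds.

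Now let the lot consist of $N$ independent trials with probability $p$. Then $X$ and $Y=D-X$ are independent binomials, while given $D$ we have the original problem. For any estimate $U$, apply (3.3) to $T=(U-X)/m$ and multiply by $m^2$. For some $0<p<1$,

$$E_p(U-D)^2=c+E_p(U-d)^2 .$$

The left side is a weighted mean of the risks of $U$ at $D=0,\dots,N$. Unless $U=d$, one of these risks therefore exceeds $c$. ∎

The splitting of the lot into two independent binomials is noted in [1, Section 7], where it is credited to Mood. Used as above, it removes both the gamma function sums of [1] and the separate treatment of $N=n+1$.

**4. Nonparametric problems.** A variable with values in $[0,1]$ and mean $\mu$ has second moment at most $\mu$, and hence variance at most $\mu(1-\mu)$. By (3.2), the risk of our estimates is therefore largest for variables taking only the values 0 and 1.

THEOREM 4.1. *Let $X_1,\dots,X_n$ be independent, with a common distribution known only to lie on $[0,1]$. Then (3.1), with $X=\sum X_i$, is a minimax estimate of the mean.*

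PROOF. By the preceding remark its risk never exceeds $r_n$. On distributions concentrated at 0 and 1, every estimate has supremum risk at least $r_n$, by Theorem 2.1. ∎

THEOREM 4.2. *Let $X$ be the total of a simple random sample of size $n$, drawn without replacement from $N>n$ unknown numbers in $[0,1]$. Then (3.4) is a minimax estimate of the population total.*

PROOF. The variance of $X/n$ is $v$ times the population variance (with divisor $N$), so the risk is at most $c$.

For the lower bound, let the $N$ numbers be independent trials with probability $p$. The unsampled total is binomial $(N-n,p)$ and independent of the sampled labels and values. Given $X$, these labels and values have a distribution free of $p$. The last step of Problem 3 thus applies to every estimate. ∎

The binomial case also settles a problem with unbounded mean, without recourse to the normal distribution.

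THEOREM 4.3. *Let $X_1,\dots,X_n$ be independent, with a common distribution known only to have variance at most $\sigma^2$, where $0<\sigma<\infty$. Then $\bar X$ is a minimax estimate of the mean.*

PROOF. The risk of $\bar X$ is at most $\sigma^2/n$. For a positive integer $M$, let each $X_i$ be $2\sigma/\sqrt M$ times a binomial $(M,p)$ variable. Its variance is $4\sigma^2pq\le\sigma^2$ and its mean is $2\sigma\sqrt M\,p$. Any estimate of this mean, divided by $2\sigma\sqrt M$, is an estimate of $p$ from $nM$ trials. The supremum risk of the estimate of the mean is therefore at least

$$4\sigma^2M\,r_{nM}=\frac{\sigma^2M}{(1+\sqrt{nM})^2},$$

and this tends to $\sigma^2/n$ as $M\to\infty$. ∎

**5. Prediction problems.** The three cases distinguished in [1, Section 7] can be treated together. (Our $m$ and $n$ are interchanged relative to that paper.)

THEOREM 5.1. *Let $X,Y$ be independent and binomial $(n,p)$, $(m,p)$, with $m,n\ge1$ and $0\le p\le1$. The unique minimax prediction of $Y/m$ from $X$ is $t=\alpha X/n+\frac12(1-\alpha)$, where*

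$$\alpha=\frac{1-1/m}{1+s},\qquad s=\sqrt{\frac1n+\frac1m-\frac1{nm}} .$$

PROOF. Clearly $0\le\alpha<1$. Since $1-s^2=(1-1/n)(1-1/m)$, we have $(1-1/n)\alpha=1-s$. Together with $1-1/m=(1+s)\alpha$, this gives $(1-1/n)\alpha^2-2\alpha+(1-1/m)=0$, or

$$\frac{\alpha^2}n+\frac1m=(1-\alpha)^2 .$$

By (3.2), the risk of $t$ is therefore

$$\left(\frac{\alpha^2}n+\frac1m\right)pq+(1-\alpha)^2\left(p-\tfrac12\right)^2=\frac{(1-\alpha)^2}4 . \tag{5.1}$$

By Corollary 3.1, every other prediction has a greater risk at some $p$. ∎

Suppose finally that $X_1,\dots,X_n,Y_1,\dots,Y_m$ are independent, with an arbitrary common distribution on $[0,1]$ of mean $p$. Then $\alpha\bar X+\frac12(1-\alpha)$ is a minimax prediction of $\bar Y$. Indeed, its risk is the left side of (5.1) with $pq$ replaced by the variance, which is no larger. The matching lower bound is given by Corollary 3.1, applied to distributions concentrated at 0 and 1.
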